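# Differentiability, absolute continuity and exceptional decisions in two–stage stochastic nonlinear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two–stage problem with independent stages the outer objective contains the term $E\varphi(h(x,\xi))$, where $\varphi$ is the optimal value of the inner problem and $h$ is its right–hand side. Let $h$ be differentiable and Lipschitz in the decision $x$, with an integrable Lipschitz constant. Kaňková proved that this term has partial derivatives for Lipschitz, possibly nonconvex, $\varphi$ if the law of $h(x,\xi)$ is absolutely continuous. We ask whether the conclusion forces the assumption.

Call a decision regular if the partial derivatives exist there for every inner problem with a Lipschitz optimal value. We characterize regular decisions by two conditions, one on the Jacobian $D_xh$ and a stronger one on its conditional mean. If $D_xh$ has full row rank almost surely, then $h(x,\xi)$ is absolutely continuous at almost every regular decision. The word "almost" cannot be removed. We construct a scalar model $h=b+xT$, $1\le|T|\le2$, whose objective is continuously differentiable for every Lipschitz $\varphi$, although the law of $h$ has a singular part on a residual set of decisions of Hausdorff dimension one.

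**Keywords and phrases:** Two–stage stochastic programming, nonconvex inner problem, partial derivatives, singular measure, tangent bundle, Riesz product.

**Classification:** 90C15, 49J52, 28A75

## 1 Introduction

The optimal value of an inner (recourse) problem is usually nonsmooth, and it is the expectation that makes the outer objective differentiable. The standard explanation is that the random right–hand side almost surely misses the kinks. This paper examines whether that is the only mechanism which works for all inner problems.

Let $\xi$ and $\xi^2$ be independent random vectors, let $X\subset\mathbb R^n$ be open, and let $h(x,z)$ be a Borel function with values in $\mathbb R^l$. We study the problem of [13, Section 4.3]:

Find
$$\inf\{Eh_0(x,\xi)+\Phi_\varphi(x)\mid x\in X\},\qquad \Phi_\varphi(x)=E\varphi(h(x,\xi)),\tag{1}$$
where
$$\varphi(y)=\inf\{Ef_0(\bar x,\xi^2)\mid \bar x\in X^2,\ f_i(\bar x)\le y_i,\ i=1,\dots,l\}.\tag{2}$$

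The term with $h_0$ plays no role below. We assume throughout:

**H.** For every $z$, the function $h(\cdot,z)$ is differentiable and Lipschitz on $X$ with a constant $L(z)$. Moreover, $EL(\xi)<\infty$ and $E|h(x,\xi)|<\infty$ for $x\in X$.

Write $Y_x=h(x,\xi)$ and $W_x=D_xh(x,\xi)$, and let $\mu_x$ be the law of $Y_x$. Theorem 5 of [13] gives the partial derivatives of $\Phi_\varphi$ under conditions which make $\varphi$ Lipschitz, together with the assumption

**D.1.** $\mu_x$ is absolutely continuous with respect to the Lebesgue measure.

We call $x$ *regular* if the partial derivatives of $\Phi_\varphi$ exist at $x$ for every inner problem whose value $\varphi$ is finite and Lipschitz on the range of $h$. Our aim is to compare regularity with D.1. Theorem 1 gives an exact criterion for regularity. Theorem 2 shows that, if $W_x$ has rank $l$ almost surely, D.1 holds at almost every regular decision. Theorem 3 shows that, even under this rank condition, D.1 can fail on a residual set of full dimension while all decisions are regular.

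Sufficient conditions for differentiability go back to the linear case [11]; see [12], [13] for nonlinear problems and [6] for bilevel ones. For a convex integrand, the expectation is differentiable exactly when the integrand is almost surely differentiable [16, Chapter 7]. Alberti and Marchese [2] found the directions in which all Lipschitz functions are differentiable almost everywhere with respect to a given measure, and De Philippis and Rindler [9] proved the converse of Rademacher's theorem. Those results concern differentiability before the expectation is taken; see also [1].

The closest work is that of Arroyo-Rabasa, Aussedat and Bouchitté [3]. They show that $t\mapsto(\mathrm{id}+tv)_\#\mu$ is differentiable at $0$ in the Kantorovich–Rubinstein norm exactly when the vector field $v$ lies in the tangent bundle of [5], and they identify this bundle with that of [2]. There the velocity is a function of the position. In (1), scenarios with the same $Y_x$ may have different Jacobians, and their kinks may cancel. The tangency of the velocity is then no longer necessary, and a second bundle enters the criterion. Random velocities are studied in [4] for a different question, concerning the quadratic Wasserstein distance.

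## 2 Problem Analysis

We replace $\varphi$ by a Lipschitz extension to $\mathbb R^l$. Apart from the Lipschitz property, the form (2) imposes no restriction relevant to differentiability.

**Lemma 1** *A decision $x$ is regular if and only if $\Phi_\psi$ has partial derivatives at $x$ for every Lipschitz function $\psi$ on $\mathbb R^l$.*

**Proof.** Let $\psi$ have the Lipschitz constant $c$. Take $X^2=\mathbb R^l$, $f_i(\bar x)=\bar x_i$ and $f_0(\bar x)=\psi(\bar x)-c\sum_i\bar x_i$. Since $f_0$ is nonincreasing in each coordinate, $\varphi=f_0$. By H, the function $\Phi_\psi-\Phi_\varphi=c\sum_iEh_i(\cdot,\xi)$ is differentiable. The other implication is immediate. □

These inner problems satisfy the descent assumption (i.3) of [13], with the direction $-(1,\dots,1)/\sqrt l$. So regularity means the same if only the inner problems of [13, Theorem 5] are admitted.

Fix $x\in X$ and $u\in\mathbb R^n$, and put $Y=Y_x$, $V=W_xu$ and
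$$D_t\varphi=t^{-1}E[\varphi(Y+tV)-\varphi(Y)],\qquad t>0.\tag{3}$$
By H and dominated convergence,
$$t^{-1}\big(\Phi_\varphi(x+tu)-\Phi_\varphi(x)\big)-D_t\varphi\to0\quad\text{as }t\downarrow0,\tag{4}$$
uniformly over $1$–Lipschitz functions $\varphi$. It therefore suffices to study (3).

## 3 Auxiliary Definitions and Assertions

In this section $\mu$ is a probability measure on $\mathbb R^d$, $Y$ has the law $\mu$, and $V$ is an integrable random vector in $\mathbb R^d$. The symbol $\|\cdot\|$ denotes the supremum norm, and $\rho_\varepsilon$ is a standard even mollifier supported in the ball of radius $\varepsilon$.

Let $\psi_k$ be smooth functions, each with bounded derivatives of all orders. They form a *null sequence* if $\|\psi_k\|\to0$ and $\sup_k\|\nabla\psi_k\|<\infty$. They form a *one–scale sequence* if, for some $C$ and some positive $t_k\to0$,
$$\|\psi_k\|\le Ct_k,\qquad\|\nabla\psi_k\|\le C,\qquad\|\nabla^2\psi_k\|\le C/t_k.\tag{5}$$
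A field $w\in L^1(\mu;\mathbb R^d)$ is *tangent* if $\int w\cdot\nabla\psi_k\,d\mu\to0$ for every null sequence. It is *one–scale tangent* if this holds for every one–scale sequence.

Both classes of fields are closed subspaces of $L^1$. By the product rule they are stable under multiplication by $C_c^\infty$ functions, and hence by bounded Borel functions. Such a subspace consists of all integrable sections of a measurable field of linear subspaces (see [3, Proposition 2.3]). We denote the two fields by
$$\mathcal T_\mu(y)\subset\mathcal S_\mu(y),$$
and the orthogonal projection onto $\mathcal T_\mu(y)$ by $\Pi(y)$. The first field is the bundle of [5].

**Remark 1** *A field $w$ is one–scale tangent if and only if $t\,\|\operatorname{div}((w\mu)*\rho_t)\|_{L^1}\to0$ as $t\downarrow0$. For necessity, test with $t\rho_t*f$, $|f|\le1$. For sufficiency, replace $\psi_k$ by $\psi_k*\rho_{\varepsilon t_k}$, which changes the gradient by at most $C\varepsilon$.*

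If $w$ is tangent, then $\int w\cdot\nabla(\varphi*\rho_\varepsilon)\,d\mu$ is Cauchy as $\varepsilon\downarrow0$, uniformly over $1$–Lipschitz $\varphi$, because differences of mollifications form null sequences. Thus $\Pi\nabla(\varphi*\rho_\varepsilon)$ has a weak\* limit $\nabla_\mu\varphi$ in $L^\infty(\mu)$, the tangential gradient of [5]. For tangent $w$,
$$\sup_{\operatorname{Lip}\varphi\le1}\Big|\int w\cdot\big(\nabla(\varphi*\rho_\varepsilon)-\nabla_\mu\varphi\big)\,d\mu\Big|\to0.\tag{6}$$

**Lemma 2** *We have $V\in\mathcal T_\mu(Y)$ a.s. if and only if $E[G\,V\cdot\nabla\psi_k(Y)]\to0$ for every bounded random variable $G$ and every null sequence. The same holds for $\mathcal S_\mu$ and one–scale sequences.*

**Proof.** For a given $G$, the convergence for all null sequences says that $E[G(I-\Pi(Y))V\mid Y]=0$. This holds for all $G$ exactly when $(I-\Pi(Y))V=0$ a.s. The second case is identical. □

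The next two lemmas are forms of known facts about $\mathcal T_\mu$ (compare [2], [3], [9]). We prove them in the form needed.

**Lemma 3** *The restriction of $\mu$ to $\Gamma=\{y:\mathcal T_\mu(y)=\mathbb R^d\}$ is absolutely continuous. If $\mu$ is absolutely continuous, then $\mu(\Gamma)=1$ and $\nabla_\mu\varphi=\nabla\varphi$.*

**Proof.** The gradients of a null sequence tend to zero weakly\* in $L^\infty(\mathbb R^d)$, and $\nabla(\varphi*\rho_\varepsilon)\to\nabla\varphi$ almost everywhere. This gives the second assertion.

For the first, let $m=\mu|_\Gamma$, and let $m^s$ be its singular part. The fields $1_\Gamma e_i$ are tangent, so
$$\beta_\varepsilon=\max_i\sup\Big\{\Big|\int\partial_i(\psi-\psi*\rho_\varepsilon)\,dm\Big|:\psi\in C_c^\infty,\ \|\nabla\psi\|\le1\Big\}\to0.$$
By the Hahn–Banach theorem there is a matrix–valued measure $\sigma$, with rows of mass at most $\beta_\varepsilon$, such that the rows of $Im-I(m*\rho_\varepsilon)-\sigma$ are divergence–free.

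By [9, Corollary 1.13], a $d\times d$ matrix–valued measure whose divergence is a measure has polar of rank less than $d$ almost everywhere on its singular part. Hence $I-d\sigma/dm^s$ is not invertible $m^s$–a.e. The operator norm of $d\sigma/dm^s$ is then at least $1$, and $m^s(\mathbb R^d)\le d\beta_\varepsilon\to0$. □

**Lemma 4** *Let $\varphi\in C_c^\infty$, $\|\nabla\varphi\|<1$, and let $g$ be a Borel field with $|g|\le1$ and $\Pi g=\Pi\nabla\varphi$ $\mu$–a.e. Then for every $\delta>0$ there is $\tilde\varphi\in C_c^\infty$ with*
$$\|\tilde\varphi-\varphi\|<\delta,\qquad\|\nabla\tilde\varphi\|<1,\qquad\int|\nabla\tilde\varphi-g|\,d\mu<\delta.$$

**Proof.** First, let $N$ be a finite vector measure whose divergence is a finite measure. Then $\int\nabla\psi_k\cdot dN\to0$ for null sequences. This property of $N$ survives multiplication by $C_c^\infty$ functions and limits in total variation, hence also restriction to Borel sets. So $dN/d\mu$ is tangent.

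Now let
$$O=\{(a,b)\in C_0(\mathbb R^d)\times C_0(\mathbb R^d;\mathbb R^d):\|a\|<\delta,\ \|\nabla\varphi+b\|<1\}.$$
This is an open convex neighbourhood of zero. If the assertion fails, separation in $L^1(\mu)$ gives $w\in L^\infty(\mu;\mathbb R^d)$ and $\beta>0$ such that
$$\int w\cdot\nabla\psi\,d\mu\le\beta<\int w\cdot(g-\nabla\varphi)\,d\mu\quad\text{whenever }\psi\in C_c^\infty,\ (\psi,\nabla\psi)\in O.$$
By the Hahn–Banach theorem the functional on the left extends to a functional $\int a\,d\nu+\int b\cdot d\sigma$ bounded above by $\beta$ on $O$. Then $w\mu-\sigma$ has divergence $-\nu$. So $w-w'$ is tangent, where $w'=d\sigma/d\mu$. Taking $a=0$ and the supremum over $b$, we obtain
$$\beta\ge|\sigma|(\mathbb R^d)-\int\nabla\varphi\cdot d\sigma\ge\int(|w'|-\nabla\varphi\cdot w')\,d\mu\ge\int(g-\nabla\varphi)\cdot w'\,d\mu.$$
Since $g-\nabla\varphi$ is orthogonal to $\mathcal T_\mu$, the last integral equals $\int(g-\nabla\varphi)\cdot w\,d\mu>\beta$, a contradiction. □

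The following lemma turns convergence for each $\varphi$ into a uniform estimate. Its use of Baire's theorem follows the classical proof of the Vitali–Hahn–Saks theorem.

**Lemma 5** *Let $\lim_{t\downarrow0}D_t\varphi$ exist for every Lipschitz $\varphi$. Then for every $\varepsilon>0$ there is $\delta>0$ such that $\sup_{t>0}|D_t\psi|\le\varepsilon$ whenever*
$$\psi\in C_c^\infty,\qquad\|\psi\|\le\delta,\qquad\|\nabla\psi\|\le1,\qquad\int|\Pi\nabla\psi|\,d\mu\le\delta.\tag{7}$$

**Proof.** Fix $\eta>0$ and let
$$\mathcal A=\Big\{\varphi\in C_c^\infty:\|\nabla\varphi\|<1,\ \int|\Pi\nabla\varphi|\,d\mu<\eta\Big\}.$$
The uniform closure of $\mathcal A$ is a complete metric space of Lipschitz functions. Each $D_t$ is continuous on it, since $|D_t\varphi|\le2\|\varphi\|/t$. By Baire's theorem there are $\varphi_0\in\mathcal A$, $r_0>0$ and an integer $m$ such that
$$|D_t\varphi-D_{1/m}\varphi|\le\eta\quad\text{for }t\le1/m,\ \varphi\in\mathcal A,\ \|\varphi-\varphi_0\|<r_0.\tag{8}$$
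By Lemma 4 with $g=\Pi\nabla\varphi_0$, we may move $\varphi_0$ slightly and decrease $r_0$ so that $\int|\nabla\varphi_0|\,d\mu<\eta$.

Put $\chi=1-|\nabla\varphi_0|^2$. Then
$$|\nabla\varphi_0|+\chi/2\le1-(1-\|\nabla\varphi_0\|)^2/2<1.$$
Hence, for small $\delta$ and every $\psi$ satisfying (7), the estimate (8) applies to both $\varphi_0$ and $\varphi_0+\chi\psi/2$. Subtracting gives $|D_t(\chi\psi)|\le4\eta+2m\delta$ for $t\le1/m$. For $t>1/m$ this bound is trivial.

The product rule for differences gives
$$|D_t((1-\chi)\psi)|\le E\big[|\nabla\varphi_0(Y)|^2|V|\big]+\delta\|\nabla\chi\|E|V|.$$
The first term is at most $\eta^{1/2}+E[|V|;|V|>\eta^{-1/2}]$. Choosing first $\eta$ and then $\delta$ small completes the proof. □

**Lemma 6** *Let $\psi_k$ satisfy (5). There are a subsequence and a Borel function $U(y,r)$, of class $C^1$ in $r\in\mathbb R^d$, with $|U|\le C$ and $|\nabla_rU|\le C$, such that*

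1. *for every random vector $\Lambda$ and all integrable $G$ and $V'$, defined on any probability space carrying $Y$,*
$$E[G\,t_k^{-1}\psi_k(Y+t_k\Lambda)]\to E[G\,U(Y,\Lambda)],$$
$$E[V'\cdot\nabla\psi_k(Y+t_k\Lambda)]\to E[V'\cdot\nabla_rU(Y,\Lambda)],$$
2. *for $\mu$–a.e. $y$, the function $U(y,\cdot)$ is invariant under translations by $\mathcal T_\mu(y)$.*

**Proof.** Let $\mathcal K$ be the set of $C^1$ functions $f$ with $|f|\le C$, $|\nabla f|\le C$ and $\operatorname{Lip}\nabla f\le C$. It is convex and compact in $C^1_{\rm loc}$. On $\mathcal K$ this topology agrees with that of $\mathcal H=L^2(e^{-|r|^2}dr)$.

The $\mathcal K$–valued elements of $L^2(\mu;\mathcal H)$ form a bounded closed convex set, which contains the maps $y\mapsto t_k^{-1}\psi_k(y+t_k\,\cdot)$. Let $U$ be the weak limit of a subsequence. The right–hand sides in assertion 1 are affine functionals on this set. They are norm–continuous by dominated convergence, hence weakly continuous. This proves assertion 1.

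For fixed $r$, the functions $\psi_k(\cdot+t_kr)$ form a null sequence. Taking $\Lambda=r$ and $V'=w(Y)$ with $w$ tangent, we find $\Pi(y)\nabla_rU(y,r)=0$ for $\mu$–a.e. $y$. Rational $r$ and continuity give assertion 2. □

## 4 Main Results

We treat a single decision first, then almost all decisions, and finally the exceptional ones.

### 4.1 Criterion of Regularity

**Theorem 1** *If H is fulfilled and $x\in X$, then the following assertions are equivalent.*

1. *The decision $x$ is regular.*
2. *Almost surely,*

   a. *the columns of $E[W_x\mid Y_x]$ belong to $\mathcal T_{\mu_x}(Y_x)$,*

   b. *the columns of $W_x$ belong to $\mathcal S_{\mu_x}(Y_x)$.*

3. *The functions $\Phi_\varphi$ are Fréchet differentiable at $x$, uniformly over all $1$–Lipschitz $\varphi$, and*
$$\nabla\Phi_\varphi(x)=E\big[W_x^{\top}\nabla_{\mu_x}\varphi(Y_x)\big].\tag{9}$$

**Proof.** Evidently 3 implies 1. We use the notation (3), with $\mu=\mu_x$ and $v(y)=E[V\mid Y=y]$.

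*Assertion 2 implies 3.* For every $u$, the field $v$ is tangent and $V\in\mathcal S_\mu(Y)$. Let $t_k\downarrow0$, let $\varphi_k$ be $1$–Lipschitz, and fix $\varepsilon>0$. Put $p_k=\varphi_k*\rho_{\varepsilon t_k}$, so that $|D_{t_k}\varphi_k-D_{t_k}p_k|\le2\varepsilon$.

Choose a simple random vector $\sum_ja_j1_{A_j}$, with $(A_j)$ a finite partition, within $\varepsilon$ of $V$ in $L^1$. For each $j$, the functions
$$\psi_{k,j}(y)=\int_0^1[p_k(y+st_ka_j)-p_k(y)]\,ds$$
form a one–scale sequence with $\|\nabla\psi_{k,j}\|\le2$. They satisfy
$$t_k^{-1}[p_k(y+t_ka_j)-p_k(y)]=a_j\cdot\nabla p_k(y)+a_j\cdot\nabla\psi_{k,j}(y).$$
Consequently,
$$\Big|D_{t_k}p_k-\int v\cdot\nabla p_k\,d\mu-\sum_jE[1_{A_j}V\cdot\nabla\psi_{k,j}(Y)]\Big|\le4\varepsilon.$$
The sum tends to zero by Lemma 2. By (6),
$$\limsup_k\Big|D_{t_k}\varphi_k-\int v\cdot\nabla_\mu\varphi_k\,d\mu\Big|\le6\varepsilon.$$
With (4), this gives the directional derivatives prescribed by (9), uniformly in $\varphi$. The functions $\Phi_\varphi$ have a common Lipschitz constant, so the convergence is also uniform over $|u|=1$.

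*Assertion 1 implies 2a.* Let $u$ be a coordinate vector. By Lemma 1 and (4), Lemma 5 applies. Let $g$ be the unit vector in the direction of $(I-\Pi)v$, and zero where this vector vanishes. Lemma 4 with $\varphi=0$ gives a null sequence $\psi_k\in C_c^\infty$ with $\|\nabla\psi_k\|<1$ and $\nabla\psi_k\to g$ in $L^1(\mu)$.

Since $\Pi g=0$, Lemma 5 gives $\sup_t|D_t\psi_k|\to0$. Letting $t\downarrow0$ for each $k$, we obtain
$$\int|(I-\Pi)v|\,d\mu=\lim_k\int v\cdot\nabla\psi_k\,d\mu=0.$$

*Assertion 1 implies 2b.* Let $\psi_k$ satisfy (5), and pass to the subsequence of Lemma 6. We claim that, for $s>0$, $r\in\mathbb R^l$ and $g\in C_c^\infty(\mathbb R^l)$,
$$E\big[g(Y)\big(U(Y,r+sV)-U(Y,r)\big)\big]=0.\tag{10}$$

To apply Lemma 5 we average $\psi_k$ along the tangent directions. Let $Z$ be a standard Gaussian vector independent of $(Y,V)$, and let $A\ge1$. Choose a smooth, compactly supported matrix field $B$ with $\int|B-\Pi|\,d\mu\le A^{-2}$. Put
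$$\Lambda(y)=r+AB(y)Z,\qquad\tilde\psi_k(y)=g(y)\,E\psi_k(y+t_k\Lambda(y)).$$
For fixed $A$ and $B$, this is a null sequence in $C_c^\infty$, and uniformly in $y$
$$\nabla\tilde\psi_k(y)=g(y)\,E\nabla\psi_k(y+t_k\Lambda(y))+O(t_k).$$
Gaussian integration by parts gives
$$\big|B(y)^{\top}E\nabla\psi_k(y+t_k\Lambda(y))\big|=\frac{|E[Z\psi_k(y+t_k\Lambda(y))]|}{At_k}\le\frac{CE|Z|}{A}.$$
Hence, with a constant $C'$ independent of $A$ and for all large $k$,
$$\|\nabla\tilde\psi_k\|\le C',\qquad\int|\Pi\nabla\tilde\psi_k|\,d\mu\le C'/A.$$
Lemma 5, applied to $\tilde\psi_k/C'$, shows that
$$\lim_{A\to\infty}\limsup_k|D_{st_k}\tilde\psi_k|=0.\tag{11}$$

On the other hand, in $\tilde\psi_k(Y+st_kV)$ we may evaluate $g$ and $B$ at $Y$, with an error $O(t_k^2|V|)$. Lemma 6 then gives
$$sD_{st_k}\tilde\psi_k\to E\big[g(Y)\big(U(Y,\Lambda(Y)+sV)-U(Y,\Lambda(Y))\big)\big].$$
Replacing $B$ by $\Pi$ in this limit costs $O(1/A)$. After the replacement, the term $A\Pi(Y)Z$ can be dropped by assertion 2 of Lemma 6. Thus (11) proves (10).

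Let $\kappa_y$ be the conditional law of $V$ given $Y=y$. Using (10) for rational $r,s$ and then continuity, we obtain for $\mu$–a.e. $y$
$$\int U(y,r+se)\,\kappa_y(de)=U(y,r)\quad\text{for all }r\in\mathbb R^l,\ s>0.$$
The Choquet–Deny theorem [7] states that a bounded continuous $f$ with $f=\int f(\cdot+e)\,\kappa(de)$, for a probability measure $\kappa$, is invariant under translations by the support of $\kappa$. Therefore, almost surely, $U(Y,sV)=U(Y,0)$ for all $s>0$, and so $V\cdot\nabla_rU(Y,0)=0$.

Lemma 6 now gives $E[G\,V\cdot\nabla\psi_k(Y)]\to0$ along the subsequence, for every bounded $G$. The argument applies to every subsequence of the original sequence. Lemma 2 yields $V\in\mathcal S_\mu(Y)$ a.s. □

If $W_x$ is a function of $Y_x$, then 2a implies 2b, and the equivalence of 2 and 3 is the result of [3] quoted in Section 1. The necessity of 2a alone can also be derived from the weak sequential completeness of the Lipschitz–free space over $\mathbb R^l$ [8].

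Combining Theorem 1 with Lemma 3 gives the following.

**Corollary 1** *Let H be fulfilled. If D.1 holds at $x$, then $x$ is regular. If $E[W_x\mid Y_x]$ has rank $l$ almost surely, then $x$ is regular if and only if D.1 holds at $x$.*

The second statement covers $h(x,\xi)=\xi-Tx$ with a deterministic matrix $T$ of rank $l$.

### 4.2 Necessity of Absolute Continuity

Conditioning can destroy the rank of a random Jacobian, and Corollary 1 then gives no converse. We show that, for almost every decision, the rank of $W_x$ itself suffices.

**Theorem 2** *If H is fulfilled, then the regular decisions form a Borel set, and for Lebesgue almost every regular $x$ the measure*
$$B\mapsto P\{Y_x\in B,\ \operatorname{rank}W_x=l\}\tag{12}$$
*is absolutely continuous.*

*If, moreover, $\operatorname{rank}W_x=l$ a.s. for almost every $x\in X$, then the set of regular decisions and the set where D.1 holds differ by a Lebesgue null set.*

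**Proof.** By Theorem 1, $x$ is regular exactly when the partial difference quotients of $\Phi_\varphi$ at $x$ are Cauchy uniformly over $1$–Lipschitz $\varphi$. Their oscillation over steps of size at most $1/m$, maximized over $\varphi$, is a supremum of continuous functions of $x$. Hence the regular set is Borel.

Let $A$ be a bounded Borel set of regular decisions of positive measure. Let $\zeta$ be uniform on $A$ and independent of $\xi$. Put $\tilde Y=(\zeta,Y_\zeta)$ and $W=W_\zeta$, and let $M$ be the law of $\tilde Y$ on $\mathbb R^{n+l}$. Fix $u\in\mathbb R^n$ and a null sequence $\Psi_k$ on $\mathbb R^{n+l}$.

For each $z$, the functions $x\mapsto\Psi_k(x,h(x,z))$ tend to zero uniformly. Their gradients are bounded by a constant times $1+L(z)$, so they tend to zero weakly\* in $L^\infty(X)$. By dominated convergence,
$$E[G(\zeta,\xi)\,(u,Wu)\cdot\nabla\Psi_k(\tilde Y)]\to0$$
for every bounded Borel $G$. Lemma 2, followed by conditioning on $\tilde Y$, gives
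$$(u,Wu)\in\mathcal T_M(\tilde Y),\qquad(u,E[Wu\mid\tilde Y])\in\mathcal T_M(\tilde Y)\quad\text{a.s.}\tag{13}$$

For each $x\in A$, the functions $\Psi_k(x,\cdot)$ form a null sequence on $\mathbb R^l$. Condition 2a of Theorem 1 gives $E[W_xu\cdot\nabla_y\Psi_k(x,Y_x)]\to0$. Integrating over $A$, we obtain
$$(0,E[Wu\mid\tilde Y])\in\mathcal T_M(\tilde Y)\quad\text{a.s.}\tag{14}$$

By (13) and (14), $\mathcal T_M(\tilde Y)$ contains first $(u,0)$ and then $(0,Wu)$. Letting $u$ run through a basis, we see that $\mathcal T_M(\tilde Y)=\mathbb R^{n+l}$ a.s. on the event $\{\operatorname{rank}W=l\}$. By Lemma 3, the law of $\tilde Y$ restricted to this event has a density. By uniqueness of disintegration, (12) has a density for almost every $x\in A$.

The last assertion follows from Corollary 1. □

### 4.3 Exceptional Decisions

The null set in Theorem 2 can be large in the sense of both category and dimension, even for a linear right–hand side.

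**Theorem 3** *If $n=l=1$, $X=(0,1)$ and $0<\varepsilon<1$, then there is a bounded random vector $\xi=(b,T)$ with $1\le|T|\le2$ such that, for $h(x,\xi)=b+xT$,*

1. *$\Phi_\varphi$ is continuously differentiable on $X$ for every Lipschitz $\varphi$,*
2. *the set of $x$ for which the singular part of $\mu_x$ has mass at least $1-\varepsilon$ is residual in $X$ and has Hausdorff dimension one.*

We build the law of $\xi$ by repeatedly multiplying a density by oscillating factors. As in a Riesz product [18], many factors of small amplitude concentrate the mass. Singular measures which are nearly uniform at each single scale go back to Piranian [15] and Kahane [10]. The additional task here is to keep the derivative in $x$ under control at all decisions simultaneously.

Fix a compact interval $\Delta_0$, to be specified later, and put $\Delta=\Delta_0\times\{1\le|T|\le2\}$. Let $\mathcal D$ be the set of smooth functions of $(b,T)$ supported in $\Delta$, and $\mathcal D_+$ the set of nonnegative ones. For $x\in[0,1]$ put
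$$R_xp(y)=\int p(y-xT,T)\,dT,\qquad J_xp=R_x(Tp),\qquad H_xp=\int|R_xp|^{1/2}\,dy.$$
If $p$ is the density of $\xi$, then $R_xp$ is the density of $Y_x$ and $\Phi_\varphi'(x)=\int\varphi'\,J_xp\,dy$. A small value of $H_xp$ means that the law of $Y_x$ is concentrated. All functions $R_xp$ vanish outside one bounded interval.

To track dimension, call a nonnegative step function $\nu$ on $[0,1]$ a *profile*. Denote its support by $[\nu]$, and put
$$\|\nu\|_*^2=\int\frac{|\hat\nu(\omega)|^2}{\log(2+|\omega|)}\,d\omega.$$
By Plancherel's theorem, weak convergence in $L^2[0,1]$ implies convergence in this norm. A profile $\nu'$ is a *$\delta$–thinning* of $\nu$ if $[\nu']\subset[\nu]$ and $\|\nu'-\nu\|_*<\delta$. Interiors of sets are taken in $\mathbb R$.

**Lemma 7** *Let $q\in\mathcal D_+$, let $\nu$ be a profile, let $\mathcal P\subset\mathcal D$ be finite, and let $0<a<1$, $\delta>0$. There are a smooth function $F\ge0$ and a $\delta$–thinning $\nu'$ of $\nu$ such that*

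1. *$\|R_x(pF)-R_xp\|_1<\delta$ for $p\in\mathcal P$ and $x\notin\operatorname{int}[\nu]$; in particular, taking $x=0$, $|\int p(F-1)|<\delta$,*
2. *$\|J_x(qF)-J_xq\|_1<2a\int q+\delta$ for all $x\in[0,1]$,*
3. *for $x\in[\nu']$,*
$$\|J_x(qF)\|_1<\|J_xq\|_1+\delta,\qquad H_x(qF)<(1-a^2/144)H_xq+\delta.$$

**Proof.** Split $[\nu]$ into closed intervals $I_1,\dots,I_r$ with disjoint interiors on which $\nu$ is constant. Take them so short that doubling $\nu$ on their middle halves, and deleting it elsewhere, is a $\delta/2$–thinning.

Consider one interval $I=[c-\ell,c+\ell]$. For integers $K\ge2$ and $N\ge3$, put $\lambda=KN/\ell$ and
$$F_I(b,T)=\big(1+a\cos\lambda(b+cT)\big)\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)e^{ijKT}.$$
The sum is a Fejér kernel, so $F_I\ge0$. Let $j(x)$ be an integer nearest to $N(x-c)/\ell$, and put
$$\omega(x)=Kj(x)-\lambda(x-c),\qquad\alpha(x)=a\,(1-|j(x)|/N)_+.$$

After the substitution $b=y-xT$, the frequencies in $T$ are $jK$ and $jK-\lambda(x-c)$. Integrate by parts twice in all terms except $j=0$ in the first family and $j=j(x)$ in the second. For $p\in\mathcal D$ this gives
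$$R_x(pF_I)(y)=R_xp(y)+\alpha(x)\int p(y-xT,T)\cos(\lambda y+\omega(x)T)\,dT+O(K^{-2}),\tag{15}$$
uniformly in $N$, $x$ and $y$.

For $x\notin\operatorname{int}I$ we have $\alpha(x)=0$, which gives assertion 1 for $F_I$ when $K$ is large. Taking $p=Tq$ gives assertion 2. On the set
$$I^*=\{x:|x-c|\le\ell/2,\ |\omega(x)|\le K^{-2}\}$$
we have $a/3\le\alpha(x)\le a$, and (15) becomes
$$R_x(pF_I)(y)=(1+\alpha(x)\cos\lambda y)\,R_xp(y)+O(K^{-2}).$$

Fix a large $K$ and let $N\to\infty$. The mean of $1+\alpha\cos$ is $1$, and the mean of its square root is at most $1-\alpha^2/16$. The families $\{|J_xq|\}$ and $\{(R_xq)^{1/2}\}$ are compact in $L^1$. So periodic averaging in $y$ gives assertion 3, uniformly for $x\in I^*$.

Within the middle half of $I$, the set $I^*$ has period $\ell/N$ and density $2K^{-3}$. Hence $K^3\nu1_{I^*}$ converges weakly to twice the restriction of $\nu$ to that middle half.

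Finally, put $F=F_{I_1}\cdots F_{I_r}$, and let $\nu'$ be the sum of the profiles $K^3\nu1_{I^*}$. Choose the parameters successively. For $I_i$, apply the estimates above, with sufficiently small errors, to the functions $pF_{I_1}\cdots F_{I_{i-1}}$ with $p\in\mathcal P\cup\{q,Tq\}$. Each $x$ is interior to at most one $I_i$. All other factors change $R_xp$ in $L^1$, and hence $H_xp$, by arbitrarily small amounts. □

**Lemma 8** *Let $q\in\mathcal D_+$, $\int q<2$, and $0<\eta<1$. Let $\nu$ be a profile with $\|J_xq\|_1<\eta$ on $[\nu]$. For every finite $\mathcal P\subset\mathcal D$ and $\delta>0$ there are a smooth $F\ge0$ and a $\delta$–thinning $\nu'$ of $\nu$ such that assertion 1 of Lemma 7 holds and*
$$\|J_x(qF)-J_xq\|_1<7\eta\ \text{ on }[\nu],\qquad H_x(qF)<\delta\ \text{ on }[\nu'].$$

**Proof.** Apply Lemma 7 successively $k$ times, with $a=\eta$ and a tolerance $\delta'$. This produces $q_i=qF_1\cdots F_i$ and profiles $\nu=\nu_0,\nu_1,\dots,\nu_k$ with decreasing supports. At each step the list consists of $\mathcal P\cup\{q,Tq\}$ multiplied by the preceding factors. If $k\delta'$ is small, then $\int q_i<2$ throughout.

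Let $x\in[\nu]$, and let $i$ be the largest index with $x\in[\nu_i]$. By assertion 3 of Lemma 7, each of the first $i$ steps increases $\|J_x\|_1$ by at most $\delta'$. By assertion 2, step $i+1$ increases it by at most $4\eta+\delta'$. By assertion 1, each later step increases it by at most $\delta'$. Thus $\|J_xq_k\|_1\le5\eta+k\delta'$.

On $[\nu_k]$ we have
$$H_xq_k\le(1-\eta^2/144)^k\max_{x'}H_{x'}q+k\delta'.$$
Choose $k$ large and then $\delta'$ small, and take $F=F_1\cdots F_k$ and $\nu'=\nu_k$. □

Put $\theta=\varepsilon/3$. Call $m\in\mathcal D_+$ *admissible* if
$$\Big|\int m-1\Big|<\theta,\qquad\max_x\|J_xm\|_1<\theta.$$

For a finite measure $m\ge0$ on $\Delta$, let $\Sigma_\eta(m)$ be the set of $x\in[0,1]$ for which some open set $O\subset\mathbb R$ of Lebesgue measure less than $\eta$ satisfies
$$m\{b+xT\in O\}>1-2\theta.$$
By the portmanteau theorem, the condition $x\in\Sigma_\eta(m)$ is open in the pair $(x,m)$, with the weak topology on measures. In particular, a compact subset of $\Sigma_\eta(m)$ remains in $\Sigma_\eta(m')$ for all $m'$ weakly close to $m$.

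**Lemma 9** *Let $m$ be admissible, let $\nu$ be a profile, and let $\eta>0$. Every weak neighbourhood of $m$ contains an admissible $m'$ such that*
$$\max_x\|J_xm'-J_xm\|_1<8\eta$$
*and $[\nu']\subset\Sigma_\eta(m')$ for some $\eta$–thinning $\nu'$ of $\nu$.*

**Proof.** We may assume that $8\eta+\max_x\|J_xm\|_1<\theta$. We first isolate a large part of $m$ in which positive and negative slopes balance.

For $x_0\in[0,1]$, let $J^\pm=R_{x_0}(T^\pm m)$, where $T^\pm$ are the positive and negative parts of $T$. On $\{\pm T>0\}$, let $\chi(b,T)$ be the value of $\min(J^+,J^-)/J^\pm$ at $b+x_0T$, with $0/0=0$. Then $0\le\chi\le1$ and $J_{x_0}(\chi m)=0$. Since $|T|\ge1$,
$$\int(1-\chi)m\le\int|T|(1-\chi)m=\|J_{x_0}m\|_1<\theta.$$

Approximate $\chi$ in $L^1(m)$ by smooth functions, and use continuity in $x$ and compactness. We obtain a partition of $[0,1]$ into closed intervals $I_1,\dots,I_r$ with disjoint interiors, and smooth functions $0\le\chi_j\le1$, such that
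$$\int\chi_jm>1-2\theta,\qquad\max_{x\in I_j}\|J_x(\chi_jm)\|_1<\eta.\tag{16}$$

Starting with $m_0=m$, put successively
$$q_i=\chi_im_{i-1},\qquad m_i=m_{i-1}+q_i(F_i-1).$$
Here $F_i$ and a thinning $\nu_i'$ come from Lemma 8, applied to $q_i$ and $\nu1_{I_i}$. If this profile vanishes, take $F_i=1$ and $\nu'_i=0$. The list $\mathcal P$ consists of $q_i$, $Tq_i$, all $\chi_jq_i$ and $T\chi_jq_i$, and finitely many functions $gq_i$ with smooth test functions $g$.

We have $m_i\in\mathcal D_+$ and $m_i\ge q_iF_i$. With enough test functions and a small tolerance $\delta$, assertion 1 of Lemma 7 has three consequences. The density $m_i$ is as weakly close to $m_{i-1}$ as we wish. The strict inequalities (16) persist for $j>i$. Finally, $\|J_xm_i-J_xm_{i-1}\|_1<\delta$ outside $\operatorname{int}[\nu1_{I_i}]$. On this interior the change is less than $7\eta$, by Lemma 8.

For $x\in[\nu_i']$, let $O=\{y:R_x(q_iF_i)(y)>1\}$. Both the measure of $O$ and the integral of $R_x(q_iF_i)$ outside $O$ are at most $H_x(q_iF_i)<\delta$. Hence
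$$m_i\{b+xT\in O\}>\int q_i-2\delta.$$
For small $\delta$, (16) gives $[\nu_i']\subset\Sigma_\eta(m_i)$. This inclusion survives the later steps if they are weakly small enough. Take $m'=m_r$ and $\nu'=\sum_i\nu_i'$. □

**Proof of Theorem 3.** Let $\tau$ be a smooth even probability density supported in $\{1\le|T|\le2\}$. Let $p$ be a smooth, compactly supported probability density with $4\|p'\|_1<\theta$, and let $\Delta_0$ contain its support. For $m_0=p(b)\tau(T)$,
$$J_xm_0(y)=\int T\tau(T)\big(p(y-xT)-p(y)\big)\,dT.$$
So $m_0$ is admissible.

Apply Lemma 9 repeatedly, with parameters $\eta_k\downarrow0$, to obtain $m_1,m_2,\dots$. At odd steps, thin the profile obtained at the previous odd step, starting with $1_{[0,1]}$. At even steps, thin the indicator of a closed interval $A_k\subset[0,1]$ with rational endpoints, every such interval being used infinitely often. Take $\eta_k<\|1_{A_k}\|_*$ at these steps, so that the result is nonzero.

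Choose $\sum_k\eta_k<\|1_{[0,1]}\|_*$. Choose the weak neighbourhoods so small that $m_k$ converges weakly to a measure $m$, and the compact support produced at step $k$ lies in $\Sigma_{\eta_k}(m)$. Let $\xi$ have the law $m/m(\Delta)$.

The maps $x\mapsto J_xm_k$ converge in $C([0,1];L^1(\mathbb R))$ to a map $x\mapsto J_x$. For Lipschitz $\varphi$ we pass to the limit in
$$\int[\varphi(b+xT)-\varphi(b)]\,m_k=\int_0^x\!\!\int\varphi'(y)\,J_sm_k(y)\,dy\,ds.$$
This gives $\Phi_\varphi'(x)=m(\Delta)^{-1}\int\varphi'J_x\,dy$, which is continuous. Assertion 1 follows.

Let $\Sigma=\bigcap_k\Sigma_{\eta_k}(m)$. For $x\in\Sigma$, the singular part of $\mu_x$ has mass at least
$$(1-2\theta)/(1+\theta)\ge1-\varepsilon.$$
Each $\Sigma_\eta(m)$ is relatively open, and the even steps make it dense. So $\Sigma$ is residual.

The profiles of the odd steps converge in $\|\cdot\|_*$ to a nonzero, nonnegative distribution, that is, to a measure $\nu_\infty$. It is supported in the intersection of their supports, which lies in $\Sigma$. Since $\|\nu_\infty\|_*<\infty$,
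$$\int|\hat\nu_\infty(\omega)|^2|\omega|^{s-1}\,d\omega<\infty\quad\text{for every }0<s<1.$$
This integral is a constant multiple of the $s$–energy of $\nu_\infty$. A set carrying a nonzero measure of finite $s$–energy has dimension at least $s$ [14, Chapters 8 and 12]. Thus $\Sigma$ has dimension one. □

To see what the construction means for single scenarios, fix $x\in\Sigma\cap X$. By Zahorski's theorem [17], some Lipschitz $\varphi$ is nondifferentiable at every point of a null set carrying the singular part of $\mu_x$. The cost $\varphi(b+xT)$ is then nondifferentiable at $x$ with probability at least $1-\varepsilon$, while its expectation is continuously differentiable.

The example also separates the two bundles. Theorem 1 gives $\mathcal S_{\mu_x}=\mathbb R$ almost everywhere, whereas Lemma 3 gives $\mathcal T_{\mu_x}=\{0\}$ on the singular part. So $\mathcal S$ cannot be replaced by $\mathcal T$ in condition 2b.

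Neither condition of Theorem 1 implies the other. For the right–hand side $Y_x+t$ with decision $t$, condition 2b holds at $t=0$ and 2a fails. For the right–hand side $tT$ with a symmetric sign $T$, condition 2a holds at $t=0$, while $\varphi(y)=|y|$ shows that 2b fails.

### 4.4 Discussion

Under H and independence of the stages, the role of D.1 is now determined when the Jacobian has full row rank. The assumption is sufficient at every decision and necessary at almost every decision, but it may fail at a generic one. At the exceptional decisions the derivative exists because contributions of different scenarios cancel, and (9) replaces the usual pathwise formula.

The necessity statements concern the whole class of inner problems with Lipschitz values. For one fixed inner problem, or for convex ones only, weaker assumptions can suffice. The rank condition cannot be omitted either, as a right–hand side independent of $x$ shows. We have not determined which null sets can occur as sets of exceptional decisions.
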